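\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Small interaction and near additivity for $k$-ary capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicriteria model is $p$-additive exactly when no $p+1$ disjoint groups of criteria interact. We ask whether this fact is stable for $k$-ary capacities, that is, monotone normalized multichoice games, uniformly in the number $n$ of criteria and in the number of levels. For $p=1$ it is. If any two disjoint groups interact by at most $\eps$, the capacity is uniformly within $O(\eps\log(1/\eps))$ of an additive model, and this order is optimal. For $p=2$, stability holds for 3-monotone capacities and fails for convex ones. In the convex case, the critical size of the interactions among three groups is $1/\log\log n$, up to a factor $\log\log\log n$, whatever the number of levels. For $p\ge3$ we decide stability for $r$-monotone capacities, except when $r\ge3$ and $r\in\{p-1,p\}$. The results extend to continuous attributes.
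\end{abstract}

\section{Introduction}

In Multicriteria Decision Analysis, interaction is read as a measure of how far a model departs from additivity. \citet{rgl18} defined and axiomatized an interaction index for arbitrary discrete models, viewed as multichoice games with $n$ criteria and levels $0,\dots,k$. The reading rests on an exact fact: a model is $p$-additive, that is, a sum of terms involving at most $p$ criteria each, if and only if its differences of order $p+1$ vanish \citep{gl16}. An elicited model will rarely have interactions equal to zero. To justify an additive or a 2-additive description, one needs to know that \emph{small} interactions can be neglected, with an error that remains small when there are many criteria or finely discretized attributes.

We study this question for $k$-ary capacities, the monotone models with values between 0 and 1. Let $\omega_t(v)$ be the largest interaction among $t$ disjoint groups of criteria. Up to a factor $2^t$, it is the largest normalized value of the index of \citet{rgl18} over all regroupings of the model $v$. Let $d_p(v)$ be the uniform distance from $v$ to the $p$-additive functions, monotone or not. A capacity is $r$-monotone if its derivatives of orders $1,\dots,r$ are nonnegative, and convex if it is 2-monotone. We prove the following for $k$-ary capacities, with constants independent of $n$ and $k$.

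\begin{enumerate}
\item If $\omega_2(v)\le\eps\le1/2$, then $d_1(v)=O(\eps\log(1/\eps))$. This order is optimal, and monotonicity cannot be replaced by boundedness (Theorem~\ref{th:add}).
\item There is no such theorem at the next order. A capacity can have $\omega_3(v)=O(1/\log n)$ and still be at distance at least $1/10$ from every $\lfloor\sqrt n\rfloor$-additive function (Theorem~\ref{th:mono}).
\item Convexity does not restore stability, but it slows the failure exponentially. For convex capacities, $\omega_3(v)=o\big(1/(\log\log n\,\log\log\log n)\big)$ forces $d_2(v)\to0$, whereas some have $\omega_3(v)=O(1/\log\log n)$ and $d_2(v)\ge1/30$ (Theorem~\ref{th:convex}).
\item If $v$ is $(p+1)$-monotone, then $d_p(v)\le C_p\,\omega_{p+1}(v)$ (Theorem~\ref{th:sign}).
\end{enumerate}

This decides stability at every degree $r$ of monotonicity for additive and 2-additive models. For $p\ge3$ we decide it too, except when $r\ge3$ and $r\in\{p-1,p\}$.

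The closest earlier results are the theorem of \citet{kr83}, which covers $p=k=1$, and the estimates of \citet{bk00} for polynomial approximation in high dimension. They concern the best constant in a linear bound for functions with no shape constraint. That such a constant is unbounded does not decide our question. A game can be made convex by adding a large 2-additive term, but normalization then shrinks the interactions and the distance together. Item 1 shows that stability may indeed hold where every linear bound fails.

Section~\ref{s:pre} fixes notation, and Section~\ref{s:prev} recalls earlier work and relates $\omega_t$ to the interaction index. Sections~\ref{s:add}, \ref{s:two} and \ref{s:high} treat $p=1$, $p=2$ and general $p$, the main result being in Section~\ref{s:two}. Section~\ref{s:cho} deals with continuous attributes and the Choquet integral.

\section{Preliminaries}\label{s:pre}

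We write $\log$ for the logarithm in base 2. The letters $c,C$ denote positive absolute constants, and $C_p$ a constant depending only on $p$. Their values may change from line to line.

Let $N=\{1,\dots,n\}$ and $L=\{0,\dots,k\}^N$. A \emph{multichoice game} \citep{hr93} is a function $v:L\to\R$ with $v(0_N)=0$. It is a \emph{$k$-ary capacity} \citep{gl03} if it is nondecreasing and $v(k_N)=1$. For $T\subseteq N$ and $x\in L$ with $x_i<k$ on $T$, put
\[
\Delta_Tv(x)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}v(x+1_A).
\]
The game is \emph{$r$-monotone} if $\Delta_Tv\ge0$ whenever $1\le|T|\le r$. We call it \emph{convex} if it is 2-monotone, that is, nondecreasing and supermodular. A function is \emph{$p$-additive} if it is a sum of functions of at most $p$ coordinates each.

\begin{definition}\label{def:omega}
Given $x,y\in L$, pairwise disjoint and possibly empty sets $S_1,\dots,S_t\subseteq N$, and $A\subseteq\{1,\dots,t\}$, let $x^A$ agree with $y$ on $\bigcup_{j\in A}S_j$ and with $x$ elsewhere. For $v:L\to\R$, set
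\[
\omega_t(v)=\max_{x,y,S_1,\dots,S_t}\Big|\sum_{A}(-1)^{t-|A|}v(x^A)\Big|,
\qquad
d_p(v)=\min_{u\ p\text{-additive}}\ \max_{x\in L}|v(x)-u(x)|.
\]
\end{definition}

Both are seminorms, and $\omega_{t+1}\le2\omega_t$. A $p$-additive function has $\omega_{p+1}=0$. The converse follows from the expansion
\begin{equation}\label{eq:mob}
v(x)=\sum_{T\subseteq N}\ \sum_{A\subseteq T}(-1)^{|T\setminus A|}v(x_A,0_{-A}).
\end{equation}
Adding null criteria or repeating the top level changes neither $\omega_t$, nor $d_p$, nor $r$-monotonicity. An example with $k=1$ therefore gives an example for every $k$.

\begin{lemma}\label{l:dual}
We have $2d_p(v)=\max(\E_Pv-\E_Qv)$, where $P,Q$ range over pairs of probability distributions on $L$ having the same marginal on every set of at most $p$ criteria.
\end{lemma}
\begin{proof}[\bf Proof]
By linear programming duality, $d_p(v)$ is the maximum of $\sum_x\lambda(x)v(x)$ over the $\lambda$ that annihilate all $p$-additive functions and satisfy $\sum_x|\lambda(x)|\le1$. These $\lambda$ are exactly the functions $(P-Q)/2$.
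\end{proof}

We shall use the multilinear extension of \citet{ow72}, with several levels. Let
\[
D=\Big\{a\in\R_+^{N\times\{1,\dots,k\}}:\ \sum_\ell a_{i\ell}\le1\text{ for all }i\Big\},\qquad F(a)=\E\,v(X),
\]
where the $X_i$ are independent, $X_i=\ell$ with probability $a_{i\ell}$, and $X_i=0$ with the remaining probability. Then $F$ is a polynomial, affine in each block $a_i$. We denote by $[x]$ the vertex of $D$ representing $x\in L$, so that $F([x])=v(x)$. A polynomial of degree at most $p$ in $[x]$ is $p$-additive in $x$, and the extension of a $p$-additive function has degree at most $p$.

\begin{lemma}\label{l:ext}
If $a+\sum_{j\in A}h^j\in D$ for all $A\subseteq\{1,\dots,t\}$, then
\[
\Big|\sum_A(-1)^{t-|A|}F\Big(a+\sum_{j\in A}h^j\Big)\Big|\le\omega_t(v).
\]
\end{lemma}
\begin{proof}[\bf Proof]
Restore the coordinate $\ell=0$, so that $a_i$ has total mass 1 and $h_i^j$ has total mass 0. The hypothesis gives $a_i\ge\sum_j(h_i^j)^-$ coordinatewise. Treat the criteria independently, as follows. With probability equal to the mass of $(h_i^j)^-$, put $i$ in $S_j$ and draw $x_i$ and $y_i$ proportionally to $(h_i^j)^-$ and $(h_i^j)^+$. With the remaining probability, put $i$ in no group and draw $x_i=y_i$ proportionally to $a_i-\sum_j(h_i^j)^-$. Then $x^A$ has independent coordinates with laws $a_i+\sum_{j\in A}h_i^j$. Take expectations in Definition~\ref{def:omega}.
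\end{proof}

\section{Interaction and distance to additivity}\label{s:prev}

\subsection{The case of classical games}

The basic result for $k=1$ is the following.

\begin{theorem}[\citealp{kr83}]\label{th:KR}
Let $f:2^N\to\R$ satisfy $f(\emptyset)=0$ and $|f(S\cup T)-f(S)-f(T)|\le\eps$ for all disjoint $S,T$. Then there is $\nu\in\R^N$ such that $|f(S)-\sum_{i\in S}\nu_i|\le45\eps$ for all $S$.
\end{theorem}

Better constants are given by \citet{fft20} and \citet{hk26}. Related stability questions are studied by \citet{bkp18} for lattice homomorphisms and by \citet{cdk20} for submodularity. At the next order we need a special case of the multivariate Whitney theorem.

\begin{theorem}[\citealp{br70}; see \citealp{bk00}]\label{th:W}
There is an absolute constant $W$ with the following property. Let $f$ be continuous on a compact convex set $K$ of dimension at most 3, and suppose that $|f(a+3h)-3f(a+2h)+3f(a+h)-f(a)|\le\eps$ whenever $a,a+3h\in K$. Then $f$ is within $W\eps$ on $K$ of a polynomial of degree at most 2.
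\end{theorem}

\citet[Theorem~4.3]{bk00} show that on the $n$-dimensional cube the corresponding constant lies between $c\log(n+1)$ and $C\log^2(n+1)$. With Lemma~\ref{l:ext}, their upper bound gives
\begin{equation}\label{eq:BK}
d_2(v)\le C\log^2(n+1)\,\omega_3(v)\qquad\text{when }k=1.
\end{equation}

\subsection{The case of multichoice games}

The interaction index of \citet{rgl18} can be written
\[
I^v(T)=\sum_{x_{-T}}\frac{n_0!\,n_k!}{(n_0+n_k+1)!}\sum_{A\subseteq T}(-1)^{|T\setminus A|}v(k_A,0_{T\setminus A},x_{-T}),
\]
where $n_0$ and $n_k$ count the coordinates of $x_{-T}$ equal to $0$ and to $k$. Their characterization uses reduced games, in which a group acts as a single criterion. We let such a group move along an arbitrary chain.

A \emph{regrouping} of $v$ is given by a partition of $N$ into blocks $B_1,\dots,B_m$ and by chains $c^j(0)\le\dots\le c^j(k)$ in $\{0,\dots,k\}^{B_j}$. It is the game on $m$ criteria equal, up to an additive constant, to $w(\ell)=v(c^1(\ell_1),\dots,c^m(\ell_m))$.

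\begin{proposition}
Let $1\le t\le n$, and let $J_t(v)$ be the maximum of $k^{t-m}|I^w(T)|$ over all regroupings $w$ of $v$ and all sets $T$ of $t$ blocks. Then $J_t(v)\le\omega_t(v)\le2^tJ_t(v)$.
\end{proposition}
\begin{proof}[\bf Proof]
The weights in $I^w(T)$ equal $\int_0^1u^{n_k}(1-u)^{n_0}\,du$, so their sum is $k^{m-t}$. Hence $k^{t-m}I^w(T)$ is an average of alternating sums of the kind in Definition~\ref{def:omega}, and $J_t\le\omega_t$.

Conversely, consider such a sum with nonempty groups. On each $S_j$, write the change from $x$ to $y$ as the change from $x\wedge y$ to $y$ minus the change from $x\wedge y$ to $x$. This gives $2^t$ alternating sums with comparable endpoints in every group. Each is a normalized index for a regrouping whose blocks are $S_1,\dots,S_t$ and, if it is nonempty, the rest of $N$ with a constant chain.
\end{proof}

Groups cannot be replaced by single criteria in what follows. For $k=1$, the capacity $(\frac1n\sum_ix_i)^2$ has all second derivatives equal to $2/n^2$, but it stays away from the additive functions as $n\to\infty$.

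\begin{definition}
Let $p,r\ge1$. The pair $(p,r)$ is \emph{stable} if for every $\delta>0$ there is $\eps>0$ such that, for all $n$ and $k$, every $r$-monotone $k$-ary capacity with $\omega_{p+1}(v)\le\eps$ satisfies $d_p(v)\le\delta$.
\end{definition}

\section{Approximation by additive models}\label{s:add}

\begin{theorem}\label{th:add}\leavevmode
\begin{enumerate}
\item If $v$ is a $k$-ary capacity with $\omega_2(v)\le\eps$, where $0<\eps\le1$, then
\[
d_1(v)\le\eps\log(1/\eps)+140\,\eps,
\]
and the additive approximation can be chosen nondecreasing.
\item For arbitrarily small $\eps$, there are $n$, $k$ and a $k$-ary capacity with $\omega_2(v)\le\eps$ and $d_1(v)\ge\frac1{12}\eps\log(1/\eps)$.
\item There are multichoice games with values in $[0,1]$, with $\omega_2$ arbitrarily small and $d_1\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof]
1. By Lemma~\ref{l:ext},
\begin{equation}\label{eq:mid}
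\big|F(a)+F(b)-2F(\tfrac{a+b}2)\big|\le\eps\qquad(a,b\in D).
\end{equation}
Let $X^1,X^2,\dots$ be independent with a common law $P$ on $L$. Put $\mu=\E[X^1]\in D$ and $a=\frac1M\sum_{j\le M}[X^j]$, where $M=2^m$ and $m=\lceil2\log(1/\eps)\rceil$. Applying \eqref{eq:mid} at each doubling of the sample gives
\[
|\E_Pv-\E F(a)|\le m\eps/2.
\]
Let $\beta_i=\max_\ell|\sum_{\ell'\ge\ell}(a_{i\ell'}-\mu_{i\ell'})|\in[0,1]$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{ma90} states that $\Pr(\beta_i>u)\le2e^{-2Mu^2}$, whatever $k$ is. Thus $\E\beta_i\le2/\sqrt M\le2\eps$.

Let $b\in D$ put criterion $i$ at level $k$ with probability $\beta_i$, and at level 0 otherwise. On every criterion, $(\mu+b)/2$ stochastically dominates $a/2$. Monotonicity, \eqref{eq:mid} and $F(0)=0$ give
\[
F(a)\le2F(a/2)+\eps\le2F\big(\tfrac{\mu+b}2\big)+\eps\le F(\mu)+F(b)+2\eps.
\]
The same holds with $a$ and $\mu$ exchanged.

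Apply Theorem~\ref{th:KR} to $S\mapsto v(k_S,0_{-S})$. The resulting vector $\nu$ satisfies $\sum_i\nu_i^+\le1+45\eps\le46$ and $F(b)\le\sum_i\nu_i\beta_i+45\eps$. Hence $\E F(b)\le137\eps$, and
\[
|\E_Pv-F(\mu)|\le m\eps/2+139\eps\le\eps\log(1/\eps)+140\eps.
\]
Since $\mu$ depends only on the one-dimensional marginals of $P$, Lemma~\ref{l:dual} gives the bound. If $u$ is additive, then $x\mapsto\max_{y\le x}u(y)$ is additive and nondecreasing. It is at least as close to $v$ as $u$ is, because $v(x)=\max_{y\le x}v(y)$.

\medskip
2 and 3. We use entropy, as in the example of \citet{ri79}. Take $n=k+1$. Let $h(x)$ be the entropy, in bits, of $x_I$ for $I$ uniform on $N$. Given a group $S_1$, the entropy of $x_I$ conditional on the indicator of $I\in S_1$ is a function of $x_{S_1}$ plus a function of $x_{-S_1}$, and it lies between $h(x)-1$ and $h(x)$. Thus $\omega_2(h)\le2$.

The uniform distributions on the constant vectors and on the permutations of $(0,\dots,k)$ have the same one-dimensional marginals. On their supports $h$ equals $0$ and $\log n$ respectively. So $g=h/\log n$ takes values in $[0,1]$, with $\omega_2(g)\le2/\log n$ and $d_1(g)\ge1/2$. This proves 3.

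Finally, $v(x)=(g(x)+\sum_ix_i)/(nk)$ is a $k$-ary capacity. With $\eps=2/(nk\log n)\ge n^{-3}$, we get $\omega_2(v)\le\eps$ and $d_1(v)\ge\frac14\eps\log n\ge\frac1{12}\eps\log(1/\eps)$.
\end{proof}

\section{Approximation by 2-additive models}\label{s:two}

\begin{theorem}\label{th:mono}
For all $k\ge1$ and all integers $2\le s\le cn$, there is a $k$-ary capacity on $n$ criteria with $\omega_3(v)\le C/\log(n/s)$ and $d_s(v)\ge1/10$.
\end{theorem}

For $k=1$ and $s=2$, inequality \eqref{eq:BK} shows that this rate is optimal up to a factor $\log n$. Our main result is that convexity replaces $n$ by $\log n$.

\begin{theorem}\label{th:convex}
For $n\ge2$ and $0<\eps\le1/2$, put
\[
\eta(n,\eps)=\eps\,\log\frac1\eps\,\log\frac{\log n}{\eps}.
\]
\begin{enumerate}
\item Every convex $k$-ary capacity on $n$ criteria with $\omega_3(v)\le\eps$ satisfies $d_2(v)\le C\eta(n,\eps)^{1/3}$. If $k=1$, then $d_2(v)\le C\eta(n,\eps)$.
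\item For all $k\ge1$ and all sufficiently large $n$, there is a convex $k$-ary capacity on $n$ criteria with $\omega_3(v)\le C/\log\log n$ and $d_2(v)\ge d_3(v)\ge1/30$.
\end{enumerate}
\end{theorem}

Note that $\eta(n,\eps)\to0$ when $\eps\,\log\log n\,\log\log\log n\to0$.

\subsection{Capacities far from 2-additive models}

It suffices to construct the examples for $k=1$. On $\R^N$ we use the inner product $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and its norm. For $y^1,\dots,y^4\in[0,1]^N$, let $\tilde y^j$ be obtained from
\[
\tfrac12(y^1+y^2+y^3+y^4)-y^j
\]
by truncating every coordinate to $[0,1]$.

Both examples come from the next lemma. Spreading a defect over many scales is the mechanism of the construction of \citet{kp79}, and the telescoping resembles the energy increment argument of regularity lemmas \citep{ttv09}.

\begin{lemma}\label{l:scales}
Let $\Psi_1,\dots,\Psi_m:[0,1]^N\to[0,\infty]$ be lower semicontinuous and vanish at $0_N$ and $1_N$. Suppose that $\sum_j\Psi_{l+1}(\tilde y^j)\le\sum_j\Psi_l(y^j)$ for all $l<m$ and all $y^1,\dots,y^4$. For $x\in\{0,1\}^N$, put
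\[
v_l(x)=\max_{y\in[0,1]^N}\big(2\langle x,y\rangle-\|y\|^2-\Psi_l(y)\big),\qquad v=\frac1m\sum_{l=1}^mv_l.
\]
Then $v$ is a capacity and $\omega_3(v)\le4/m$.
\end{lemma}
\begin{proof}[\bf Proof]
Each $v_l$ is nondecreasing because $y\ge0$. Write $v_l(x)=\|x\|^2-R_l(x)$, where
\[
R_l(x)=\min_y\big(\|x-y\|^2+\Psi_l(y)\big)\in[0,1].
\]
Since $R_l$ vanishes at $0_N$ and $1_N$, the function $v_l$ is a capacity.

The eight points $x^A$ of Definition~\ref{def:omega} are the vertices of a parallelepiped. If $x^1,\dots,x^4$ are those with $|A|$ even, the other four are the points $\frac12(x^1+\dots+x^4)-x^j$. The $4\times4$ matrix of this transformation is orthogonal, and truncation does not increase the distance to a point of $[0,1]^N$. Choose $y^j$ optimal for $R_l(x^j)$, and use $\tilde y^j$ as a competitor at the corresponding odd vertex. Writing $R_l^{\rm ev}$ and $R_l^{\rm odd}$ for the sums of $R_l$ over the even and the odd vertices, we obtain $R_{l+1}^{\rm odd}\le R_l^{\rm ev}$. Therefore
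\[
\sum_{l=1}^m(R_l^{\rm odd}-R_l^{\rm ev})\le R_1^{\rm odd}-R_m^{\rm ev}\le4.
\]
The same holds with the parities exchanged. As $\|x\|^2$ is additive, $\omega_3(v)\le4/m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:mono}]
Let $Q$ be uniform on $\{0,1\}^N$. By Carath\'eodory's theorem, some $P$ supported on at most $\sum_{j\le s}\binom nj\le(en/s)^s$ points has the same marginals as $Q$ on all sets of $s$ criteria. Let $Y_0$ consist of this support together with $0_N$ and $1_N$. Let $Y_{l+1}$ be the set of all $\tilde y^j$ arising from $y^1,\dots,y^4\in Y_l$. Then $Y_l\subseteq Y_{l+1}$ and $|Y_{l+1}|\le|Y_l|^4$, so
\[
\ln|Y_l|\le4^l\cdot2s\ln(en/s).
\]
Let $m$ be the largest $l$ for which the right side is at most $n/800$. If $n/s$ is large enough, then $m\ge c\log(n/s)$. Apply Lemma~\ref{l:scales} with $\Psi_l=0$ on $Y_l$ and $\Psi_l=\infty$ elsewhere.

On $Y_0$ we have $v(x)=\|x\|^2$, so $\E_Pv=1/2$. On the other hand,
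\[
2\langle x,y\rangle-\|y\|^2\le\tfrac14+\langle2x-1_N,y\rangle.
\]
Under $Q$, the last term is centered and subgaussian with variance parameter $1/n$. The usual bound for the maximum of such variables gives
\[
\E_Qv\le\tfrac14+\sqrt{2\ln|Y_m|/n}\le\tfrac14+\tfrac1{20}.
\]
Lemma~\ref{l:dual} yields $d_s(v)\ge1/10$.
\end{proof}

To obtain convexity, we take total variation on a discrete cube as the penalty. Then $R_l$ is the value of the denoising problem of \citet{rof92}.

\begin{proof}[\bf Proof of Theorem~\ref{th:convex}, part 2]
Since null criteria can be added, we may assume that $n=2^q$ with $q$ odd. Identify $N$ with $\{-1,1\}^q$, and let $i^{(j)}$ be $i$ with its $j$th sign reversed. Put
\[
\Psi(y)=\frac1n\sum_{i\in N}\sum_{j=1}^q|y_i-y_{i^{(j)}}|,\qquad\Psi_l=2^{-l}\Psi,\qquad m=\lfloor\tfrac12\log q\rfloor.
\]
The seminorm $\Psi$ does not increase under truncation, so $\sum_j\Psi(\tilde y^j)\le2\sum_j\Psi(y^j)$. Lemma~\ref{l:scales} gives a capacity $v$ with $\omega_3(v)\le4/m\le C/\log\log n$.

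The function $2\langle x,y\rangle-\|y\|^2-\Psi_l(y)$ is supermodular in the pair $(x,y)$, because each of $x_iy_i$, $-y_i^2$ and $-|y_i-y_{i'}|$ is. We now argue as in \citet{to78}. If $y,y'$ are optimal for $x,x'$, then using $y\vee y'$ and $y\wedge y'$ shows that $v_l(x\vee x')+v_l(x\wedge x')\ge v_l(x)+v_l(x')$. Hence $v$ is convex.

Let $f(i)=\operatorname{sign}(i_1+\dots+i_q)$. Expand it as $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(i)=\prod_{j\in S}i_j$. We have $\hat f(\emptyset)=0$, $\sum_S\hat f(S)^2=1$ and $|\hat f(\{j\})|\le q^{-1/2}$. By the central limit theorem,
\[
\alpha:=\sum_j\hat f(\{j\})^2=\frac1q\big(\E|i_1+\dots+i_q|\big)^2\longrightarrow\frac2\pi.
\]
Let $P$ be the law of $(1\pm\chi_S)/2$, where the sign is uniform and $S$ is drawn with probability $\hat f(S)^2$. Let $Q$ be the law of $(1+f_\sigma)/2$, where $f_\sigma(i)=f(\sigma_1i_1,\dots,\sigma_qi_q)$ and $\sigma$ is uniform. Under both laws, $2x-1_N$ is symmetric about the origin and has covariances $\sum_S\hat f(S)^2\chi_S(i)\chi_S(i')$. So $P$ and $Q$ have the same marginals on all sets of three criteria.

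For $x=(1\pm\chi_S)/2$ with $S\ne\emptyset$, the choice $y=\frac121_N$ gives $v_l(x)\ge1/4$. If $|S|=1$, the choice $y=x$ gives $v_l(x)\ge1/2-2^{-l}$. Thus
\[
\E_Pv\ge\tfrac14+\tfrac\alpha4-\tfrac1m.
\]
For $x=(1+f_\sigma)/2$ and $y=\frac121_N+h$, we have
\[
2\langle x,y\rangle-\|y\|^2=\tfrac14+\langle f_\sigma,h\rangle-\|h\|^2.
\]
Let $g$ be the part of $f_\sigma$ of degree one. Since $\sum_j|\langle\chi_{\{j\}},h\rangle|\le\Psi(y)$ and $q^{-1/2}\le2^{-l}$ for $l\le m$, we get $\langle g,h\rangle\le\Psi_l(y)$. Also,
\[
\langle f_\sigma-g,h\rangle-\|h\|^2\le\tfrac14\|f_\sigma-g\|^2=\tfrac{1-\alpha}4.
\]
Hence $\E_Qv\le\frac14+\frac{1-\alpha}4$. By Lemma~\ref{l:dual},
\[
2d_3(v)\ge\frac{2\alpha-1}4-\frac1m\longrightarrow\frac1\pi-\frac14>\frac1{15}.\qedhere
\]
\end{proof}

\subsection{The upper bound for convex capacities}

We begin with two levels.

\begin{proposition}\label{p:bin}
Let $k=1$, $n\ge2$ and $0<\eps\le1/2$. A convex game with $v(1_N)\le1$ and $\omega_3(v)\le\eps$ satisfies $d_2(v)\le C\eta(n,\eps)$.
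\end{proposition}

The proof needs a bound on the gradient of $F$, which we state for every $k$. Write $\partial_{i\ell}=\partial/\partial a_{i\ell}$, with $\partial_{i0}=0$.

\begin{lemma}\label{l:grad}
Let $v$ be convex with $v(k_N)\le1$, and put $\gamma_i(\ell)=\partial_{i\ell}F(\frac34[k_N])$. Then $\sum_i\gamma_i(k)\le4$, and
\[
0\le\partial_{i\ell'}F(a)-\partial_{i\ell}F(a)\le\gamma_i(\ell')-\gamma_i(\ell)\qquad(a\in\tfrac34D,\ \ell\le\ell').
\]
\end{lemma}
\begin{proof}[\bf Proof]
The middle term is the expectation of $v(\ell',X_{-i})-v(\ell,X_{-i})$, a nonnegative and nondecreasing function of $X_{-i}$. The inequalities follow, since $\frac34[k_N]$ stochastically dominates every $a\in\frac34D$ on each criterion. For the same reason, $s\mapsto F(s[k_N])$ has a nondecreasing derivative on $[0,1]$. Its values lie in $[0,1]$, so its derivative $\sum_i\gamma_i(k)$ at $s=3/4$ is at most 4.
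\end{proof}

The idea is to average $F$ over a Gaussian vector and to regard the result as a function of the covariance matrix. Small interactions make this function nearly affine. Convexity makes it continuous in the entrywise maximum norm. As in the multiplier bootstrap \citep{cck13}, about $\log n$ samples then determine the covariance well enough, and this sample size is reached in about $\log\log n$ doublings.

\begin{proof}[\bf Proof of Proposition~\ref{p:bin}]
Let $o=\frac121_N$. For $h\in[-\frac12,\frac12]^N$, put
\[
H_1(h)=\tfrac12\big(F(o+h)-F(o-h)\big),\qquad H_2(h)=\tfrac12\big(F(o+h)+F(o-h)\big)-F(o).
\]
Then $v(x)=F(o)+H_1(x-o)+H_2(x-o)$. Lemma~\ref{l:ext} and Theorem~\ref{th:W} give the following.
\begin{quote}
$(*)$ On the intersection of $[-\frac12,\frac12]^N$ with any linear subspace of dimension at most 3, $H_1$ is within $W\eps$ of a linear form, and $H_2$ is within $2W\eps$ of a quadratic form.
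\end{quote}
Applying $(*)$ to the span of $o,1_S,1_T$ shows that $S\mapsto H_1(1_S-o)-H_1(-o)$ satisfies the hypothesis of Theorem~\ref{th:KR} with $4W\eps$. So $H_1(x-o)$ is within $C\eps$ of an additive function, and it remains to treat $H_2$. By Lemma~\ref{l:grad},
\begin{equation}\label{eq:lip}
|H_2(h)-H_2(h')|\le\sum_i\gamma_i(1)|h_i-h_i'|\quad\text{on }[-\tfrac14,\tfrac14]^N,\qquad\sum_i\gamma_i(1)\le4.
\end{equation}

Let $\tau$ denote coordinatewise truncation to $[-\frac18,\frac18]$, and let $\theta=(128\log(1/\eps))^{-1/2}<1/8$. For a standard Gaussian variable $g$,
\begin{equation}\label{eq:trunc}
\E|\theta g-\tau(\theta g)|\le\theta e^{-1/(128\theta^2)}\le\eps,\qquad\sigma^2:=\E\,\tau(\theta g)^2\ge\theta^2/4.
\end{equation}
For a positive semidefinite matrix $\Sigma$ with unit diagonal, let $G$ be a centered Gaussian vector with covariance $\Sigma$, and define
\[
\Phi(\Sigma)=\E H_2(\tau(\theta G))=\E F(o+\tau(\theta G))-F(o).
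\]

\emph{Step 1: rank one.} Let $z\in\{-1,1\}^N$. For $\Sigma=zz^\top$ we can take $G=gz$. Applying $(*)$ to the line through $z$ gives
\begin{equation}\label{eq:one}
|\Phi(zz^\top)-4\sigma^2H_2(z/2)|\le4W\eps.
\end{equation}

\emph{Step 2: midpoints.} Let $G,G'$ be independent, with covariances $\Sigma,\Sigma'$. Put $h=\tau(\theta G)$, $h'=\tau(\theta G')$ and $h^\pm=(h\pm h')/\sqrt2\in[-\frac14,\frac14]^N$. By $(*)$ and the parallelogram identity,
\[
|H_2(h^+)+H_2(h^-)-H_2(h)-H_2(h')|\le8W\eps.
\]
The vectors $G^\pm=(G\pm G')/\sqrt2$ have covariance $(\Sigma+\Sigma')/2$, and $\E|h_i^\pm-\tau(\theta G_i^\pm)|\le3\eps$ by \eqref{eq:trunc}. Using \eqref{eq:lip}, we obtain
\begin{equation}\label{eq:two}
\big|\Phi\big(\tfrac{\Sigma+\Sigma'}2\big)-\tfrac12\Phi(\Sigma)-\tfrac12\Phi(\Sigma')\big|\le C\eps.
\end{equation}

\emph{Step 3: continuity.} We use the supermodular form of Slepian's inequality \citep{ms00}. It states that the expectation of a bounded continuous supermodular function of a centered Gaussian vector does not decrease when the covariances increase and the variances are fixed. As $v$ is convex and $\tau$ is nondecreasing, $G\mapsto F(o+\tau(\theta G))$ is supermodular. Hence $\Phi$ is nondecreasing for the entrywise order.

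Let $\beta=\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|$, and suppose that $\beta\le1$. Entrywise,
\[
(1-\beta)\Sigma+\beta\,\mathrm{Id}\le(1-\beta)\Sigma'+\beta\,1_N1_N^\top.
\]
Mixing with weight $\beta$ amounts to replacing $G$ by $\sqrt{1-\beta}\,G+\sqrt\beta\,G''$, with $G''$ independent of $G$ and of unit variances. By \eqref{eq:lip}, this changes $\Phi$ by at most $8\theta\sqrt\beta\le\sqrt\beta$. Therefore $\Phi(\Sigma)\le\Phi(\Sigma')+2\sqrt\beta$, and by symmetry
\begin{equation}\label{eq:three}
|\Phi(\Sigma)-\Phi(\Sigma')|\le2\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|^{1/2}.
\end{equation}
This also holds when $\beta>1$, since $0\le F\le1$.

\emph{Step 4: sampling.} Let $X^1,X^2,\dots$ be independent with law $P$. Put $Z^j=2X^j-1_N$, $\Sigma_M=\frac1M\sum_{j\le M}Z^j(Z^j)^\top$ and $\Sigma=\E\Sigma_1$. Let $M=2^m$ be the least power of two with $M\ge2\ln(2n^2)/\eps^4$, so that $m\le C\log\frac{\log n}\eps$. Hoeffding's lemma gives
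\[
\E\max_{i,j}|(\Sigma_M-\Sigma)_{ij}|\le\sqrt{2\ln(2n^2)/M}\le\eps^2.
\]
Thus $\E|\Phi(\Sigma_M)-\Phi(\Sigma)|\le2\eps$ by \eqref{eq:three}. Applying \eqref{eq:two} at each doubling gives $|\E\Phi(\Sigma_1)-\E\Phi(\Sigma_M)|\le Cm\eps$. Together with \eqref{eq:one}, this yields
\[
\Big|\E_PH_2(x-o)-\frac{\Phi(\Sigma)}{4\sigma^2}\Big|\le\frac{Cm\eps}{\theta^2}\le C\eta(n,\eps).
\]
The matrix $\Sigma$ depends only on the two-dimensional marginals of $P$, so Lemma~\ref{l:dual} completes the proof.
\end{proof}

We can now treat any number of levels.

\begin{proof}[\bf Proof of Theorem~\ref{th:convex}, part 1]
The case $k=1$ is Proposition~\ref{p:bin}. In general, write $\eta=\eta(n,\eps)\ge\eps$. We may assume $\eta\le1$. Put $q=\lceil\eta^{-1/3}\rceil$. Since $q\le2/\eps$, we have $\eta(nq,\eps)\le C\eta$.

\emph{Step 1: games with levels $0,\dots,q$.} Let $w$ be a convex game on $\{0,\dots,q\}^N$ with $w\le1$ and $\omega_3(w)\le\eps$, and let $F_w$ be its extension. Consider the game $z\mapsto F_w(z/q)$ on $\{0,1\}^{N\times\{1,\dots,q\}}$. It is convex, because the first and second partial derivatives of $F_w$ are nonnegative. It has $\omega_3\le\eps$ by Lemma~\ref{l:ext}, and its multilinear extension is $F_w(\cdot/q)$. Proposition~\ref{p:bin} therefore gives a polynomial $\varphi$ of degree at most 2 with $|F_w-\varphi|\le C\eta$ on $[0,1/q]^{nq}$.

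Fix $x$. By Lemma~\ref{l:ext} and Theorem~\ref{th:W}, the function $s\mapsto(F_w-\varphi)(s[x])$ is within $W\eps$ on $[0,1]$ of a polynomial of degree at most 2. That polynomial is bounded by $C\eta$ on $[0,1/q]$, hence by $Cq^2\eta$ at $s=1$. So $d_2(w)\le Cq^2\eta$.

\emph{Step 2: reduction to these levels.} Lemma~\ref{l:ext} gives
\[
\big|v(x)-3F(\tfrac23[x])+3F(\tfrac13[x])\big|\le\eps.
\]
For $x\le y$ we have $F(\frac13[x])\le F(\frac13[y])$. Integrating the bound of Lemma~\ref{l:grad} from $\frac23[x]$ to $\frac23[y]$ then gives
\begin{equation}\label{eq:harnack}
0\le v(y)-v(x)\le2\sum_i\big(\gamma_i(y_i)-\gamma_i(x_i)\big)+2\eps.
\end{equation}

Let $P,Q$ have the same two-dimensional marginals, and let $\Gamma_i$ be their common distribution function on criterion $i$. Put $\rho_i(j)=\min\{\ell\ge0:\Gamma_i(\ell)\ge j/q\}$ for $0\le j\le q$. The game $w=v\circ\rho$, with $\rho$ applied coordinatewise, satisfies the hypotheses of Step 1.

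Let $X$ have law $P$ or $Q$. Given $X$, draw $U_i$ uniformly from $(\Gamma_i(X_i-1),\Gamma_i(X_i)]$, independently for each $i$, and set $J_i=\lceil qU_i\rceil$. Then $J_i$ is uniform on $\{1,\dots,q\}$, and $\rho_i(J_i-1)\le X_i\le\rho_i(J_i)$. By \eqref{eq:harnack},
\[
0\le\E w(J)-\E v(X)\le\frac2q\sum_i\gamma_i(k)+2\eps\le\frac8q+2\eps.
\]
The two laws of $J$ obtained from $P$ and $Q$ have the same two-dimensional marginals. Hence
\[
\E_Pv-\E_Qv\le2d_2(w)+8/q+2\eps\le C\eta^{1/3},
\]
and Lemma~\ref{l:dual} applies.
\end{proof}

\begin{remark}
The conjugation $v\mapsto1-v(k_N-\cdot)$ preserves $\omega_t$ and $d_p$. Theorem~\ref{th:convex} therefore holds for submodular capacities as well. It covers both the models in which all pairs of criteria are everywhere conjunctive and those in which they are everywhere disjunctive.
\end{remark}

\section{Higher orders of monotonicity}\label{s:high}

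One further order of monotonicity removes all dependence on $n$. Normalization is not needed here.

\begin{theorem}\label{th:sign}
Let $p\ge1$. If a multichoice game satisfies $\Delta_Tv\ge0$ for all $T$ with $|T|=p+1$, then $d_p(v)\le C_p\,\omega_{p+1}(v)$.
\end{theorem}
\begin{proof}[\bf Proof]
Put $t=p+1$, $\omega=\omega_t(v)$ and $b=[k_N]$. Since $F$ is affine in each block, its derivative of order $t$ in the direction $[x]$ is
\[
\partial_{[x]}^tF(a)=t!\sum_{|T|=t}\ \sum_{y_T:\ y_i<x_i\ \forall i\in T}\E\,\Delta_Tv(y_T,X_{-T}),
\]
where $X$ is drawn according to $a$. Thus $0\le\partial^t_{[x]}F\le\partial_b^tF$ on $D$.

Let $\Theta$ be the average of $t$ independent uniform variables on $[0,1]$. Fix $\alpha\in\{1/t,2/t,\dots,1\}$, and put $g_x(s)=\E F(s[x]+\alpha\Theta b)$ for $0\le s\le1-\alpha$. Integrating over the $t$ uniform variables and using Lemma~\ref{l:ext}, we get
\begin{align*}
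0\le g_x^{(t)}(s)&\le\E\,\partial_b^tF(s[x]+\alpha\Theta b)\\
&=\Big(\frac t\alpha\Big)^t\sum_{j=0}^t(-1)^{t-j}\binom tjF\Big(s[x]+\frac{j\alpha}tb\Big)\le t^{2t}\omega.
\end{align*}
The Taylor polynomial of degree $p$ of $g_x$ at 0 has degree at most $p$ in $[x]$. So $x\mapsto g_x(1-\alpha)$ is within $C_p\omega$ of a $p$-additive function.

Finally, Lemma~\ref{l:ext} on the segment from $[x]$ to $\Theta b$ gives
\[
\Big|v(x)+\sum_{j=1}^t(-1)^j\binom tj\E F\Big(\big(1-\tfrac jt\big)[x]+\tfrac jt\Theta b\Big)\Big|\le\omega.
\]
Each expectation is one of the functions $g_x(1-\alpha)$, and the result follows.
\end{proof}

\begin{theorem}\label{th:class}
The pair $(p,r)$ is stable if $p=1$ or $r>p$. It is not stable if $p\ge2$ and $r\le\max(2,p-2)$. In particular, $(2,r)$ is stable if and only if $r\ge3$.
\end{theorem}
\begin{proof}[\bf Proof]
Theorems~\ref{th:add} and~\ref{th:sign} give the stable cases. Part 2 of Theorem~\ref{th:convex}, together with $\omega_4\le2\omega_3$, covers $p\in\{2,3\}$ with $r\le2$. It remains to treat $p\ge4$ and $r=p-2$. We take $k=1$ and use the inner product of Section~\ref{s:two}.

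Fix $0<\beta<1/2$. For large $n$, Hoeffding's inequality provides $R=(n+1)^p+1$ vectors $z^j\in\{-1,1\}^N$ with $|\langle z^j,z^l\rangle|\le\beta^2/2$ for $j\ne l$. For $x\in[0,1]^N$, put $t_j=\langle2x-1_N,z^j\rangle$, $B=\{j:|t_j|\ge\beta\}$ and $V=\sum_{j\in B}t_j^2$. By the Cauchy--Schwarz inequality,
\[
V^2\le\Big\|\sum_{j\in B}t_jz^j\Big\|^2\le V+\frac{\beta^2}2\Big(\sum_{j\in B}|t_j|\Big)^2\le V+\frac{V^2}2.
\]
Thus $V\le2$ and $|B|\le2/\beta^2$.

Fix a smooth $\zeta:\R\to[0,1]$ equal to 0 on $[-1,1]$ and to 1 outside $(-2,2)$, and let $g(t)=t^p\zeta(t/\beta)$. Since $R$ exceeds the dimension of the space of $p$-additive functions, there is $\lambda\ne0$ with $\sum_j\lambda_ju(\frac{1+z^j}2)=0$ for every $p$-additive $u$. Put
\[
f(x)=\sum_j\operatorname{sign}(\lambda_j)\,g(t_j).
\]
Then $f(\frac{1+z^j}2)=\operatorname{sign}(\lambda_j)$, whence $d_p(f)\ge1$.

In an alternating sum defining $\omega_{p+1}(f)$, at most $2^{p+2}/\beta^2$ indices $j$ contribute. Each contributes at most $2^{p+1}(2\beta)^p$, because $t_j^p$ is $p$-additive and $|g(t)-t^p|\le(2\beta)^p$. Hence $\omega_{p+1}(f)\le C_p\beta^{p-2}$.

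For $0\le l\le p-2$, the derivative $g^{(l)}$ vanishes on $[-\beta,\beta]$ and is bounded by $C_pt^2$ on $[-1,1]$. As $V\le2$, all partial derivatives of $f$ of order $l$ are bounded by $C_pn^{-l}$. Adding the $p$-additive function $K(1+\frac1n\sum_ix_i)^p$, with $K$ large in terms of $p$ only, makes all partial derivatives of orders $1,\dots,p-2$ nonnegative. Subtract the value at $0_N$, and divide by the resulting value at $1_N$, which lies between 1 and $C_p$. We obtain a $(p-2)$-monotone capacity with $d_p\ge1/C_p$ and $\omega_{p+1}\le C_p\beta^{p-2}$. Let $\beta\to0$.
\end{proof}

\begin{remark}
We do not know whether $(r,r)$ and $(r+1,r)$ are stable for $r\ge3$. We have also not closed the gap of a factor $\log\log\log n$ between the two parts of Theorem~\ref{th:convex}.
\end{remark}

\section{Continuous attributes and the Choquet integral}\label{s:cho}

As the bounds above do not depend on $k$, they pass to continuous models. For $V:[0,k]^N\to\R$ with $V(0_N)=0$, define $\omega_t(V)$ and $d_p(V)$ as in Definition~\ref{def:omega}, with suprema and infima. Call $V$ $r$-monotone if its restriction to every finite grid is. No regularity is assumed of $V$, or required of the approximating functions.

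\begin{theorem}
The bounds on $d_p$ in part 1 of Theorem~\ref{th:add}, part 1 of Theorem~\ref{th:convex} (with exponent $1/3$) and Theorem~\ref{th:sign} hold for every $V:[0,k]^N\to\R$ satisfying the corresponding monotonicity, normalization and interaction hypotheses.
\end{theorem}
\begin{proof}[\bf Proof]
Let $\delta$ be the bound in question, which we may assume finite. The set of all $u:[0,k]^N\to\R$ with $|u-V|\le\delta$ is compact for pointwise convergence. For a finite grid containing $0_N$ and $k_N$, those $u$ whose restriction to the grid has $\omega_{p+1}=0$ form a closed subset. It is nonempty by the discrete theorem. Finitely many grids lie in a common grid, so all these subsets have a common element $u$. Then $\omega_{p+1}(u)=0$, and $u$ is $p$-additive by \eqref{eq:mob}.
\end{proof}

The examples pass to the continuous case through the Choquet integral $\mathcal C_v$ with respect to a $k$-ary capacity \citep{gl03,rgl18}. On each cell of the grid, it is the ordinary Choquet integral of the fractional parts. Equivalently,
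\begin{equation}\label{eq:cho}
\mathcal C_v(z)=\int_0^1v\big(\lfloor z_1+u\rfloor,\dots,\lfloor z_n+u\rfloor\big)\,du,\qquad z\in[0,k]^N.
\end{equation}

\begin{proposition}
For every $k$-ary capacity $v$, we have $\omega_t(\mathcal C_v)=\omega_t(v)$ and $d_p(\mathcal C_v)=d_p(v)$. If $v$ is $r$-monotone, so is $\mathcal C_v$.
\end{proposition}
\begin{proof}[\bf Proof]
Formula \eqref{eq:cho} is linear in $v$, and it averages compositions of $v$ with nondecreasing maps of the separate coordinates. It therefore preserves $p$-additivity and $r$-monotonicity, and increases neither $\omega_t$ nor the uniform norm. The reverse inequalities hold because $\mathcal C_v=v$ on $L$.
\end{proof}

Thus the distinction drawn in Theorem~\ref{th:class}, and the doubly logarithmic rate for convex models, hold for Choquet integral models as well.

\begin{thebibliography}{99}

\bibitem[Badora et~al.(2018)]{bkp18}
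R.~Badora, T.~Kochanek, and B.~Przebieracz. Approximate homomorphisms on lattices. \emph{Archiv der Mathematik}, 111:177--186, 2018.

\bibitem[Brudnyi(1970)]{br70}
Yu.~A. Brudnyi. A multidimensional analog of a theorem of Whitney. \emph{Mathematics of the USSR-Sbornik}, 11:157--170, 1970.

\bibitem[Brudnyi and Kalton(2000)]{bk00}
Yu.~A. Brudnyi and N.~J. Kalton. Polynomial approximation on convex subsets of $\R^n$. \emph{Constructive Approximation}, 16:161--199, 2000.

\bibitem[Chernozhukov et~al.(2013)]{cck13}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics}, 41:2786--2819, 2013.

\bibitem[Chierichetti et~al.(2020)]{cdk20}
F.~Chierichetti, A.~Dasgupta, and R.~Kumar. On additive approximate submodularity. arXiv:2010.02912, 2020.

\bibitem[Feige et~al.(2020)]{fft20}
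U.~Feige, M.~Feldman, and I.~Talgam-Cohen. Approximate modularity revisited. \emph{SIAM Journal on Computing}, 49:67--97, 2020.

\bibitem[Grabisch and Labreuche(2003)]{gl03}
M.~Grabisch and Ch. Labreuche. Capacities on lattices and $k$-ary capacities. In \emph{Proceedings of EUSFLAT}, pages 304--307, 2003.

\bibitem[Grabisch and Labreuche(2016)]{gl16}
M.~Grabisch and Ch. Labreuche. On the decomposition of Generalized Additive Independence models. arXiv:1601.05978, 2016.

\bibitem[Ho and Kania(2026)]{hk26}
B.~S. Ho and T.~Kania. Halving the original Kalton--Roberts upper bound for nearly additive set functions. arXiv:2606.06807, 2026.

\bibitem[Hsiao and Raghavan(1993)]{hr93}
C.~R. Hsiao and T.~E.~S. Raghavan. Shapley value for multi-choice cooperative games, I. \emph{Games and Economic Behavior}, 5:240--256, 1993.

\bibitem[Kalton and Peck(1979)]{kp79}
N.~J. Kalton and N.~T. Peck. Twisted sums of sequence spaces and the three space problem. \emph{Transactions of the American Mathematical Society}, 255:1--30, 1979.

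\bibitem[Kalton and Roberts(1983)]{kr83}
N.~J. Kalton and J.~W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. \emph{Transactions of the American Mathematical Society}, 278:803--816, 1983.

\bibitem[Massart(1990)]{ma90}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[M\"uller and Scarsini(2000)]{ms00}
A.~M\"uller and M.~Scarsini. Some remarks on the supermodular order. \emph{Journal of Multivariate Analysis}, 73:107--119, 2000.

\bibitem[Owen(1972)]{ow72}
G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18:64--79, 1972.

\bibitem[Ribe(1979)]{ri79}
M.~Ribe. Examples for the nonlocally convex three space problem. \emph{Proceedings of the American Mathematical Society}, 73:351--355, 1979.

\bibitem[Ridaoui et~al.(2018)]{rgl18}
M.~Ridaoui, M.~Grabisch, and Ch. Labreuche. An interaction index for multichoice games. arXiv:1803.07541, 2018.

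\bibitem[Rudin et~al.(1992)]{rof92}
L.~I. Rudin, S.~Osher, and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60:259--268, 1992.

\bibitem[Topkis(1978)]{to78}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

\bibitem[Trevisan et~al.(2009)]{ttv09}
L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{IEEE Conference on Computational Complexity}, pages 126--136, 2009.

\end{thebibliography}

\end{document}
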